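\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\title{A quantitative Young--Levenglick theorem and the optimal $2/3$ threshold for neutral additive voting schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many variants of the Kemeny rule, including the setwise Kemeny schemes, replace the Kendall-tau distance by another neutral loss function and return the rankings of least total loss, called medians. For the $3$-wise scheme, Phung and Hamel measured what survives of the Condorcet properties by supermajority thresholds. We determine what such a threshold implies for an arbitrary neutral loss. Suppose that a ranking is the unique median whenever each of its pairs is supported by more than a proportion $\alpha$ of the votes. For $\alpha=1/2+\varepsilon$ with $\varepsilon$ small, we prove that every median of every election has Kemeny score within a factor $1+O(\varepsilon)$ of the optimum. The constants do not depend on the number of candidates, and the linear rate is optimal. This is a stability version of the Young--Levenglick characterization of the Kemeny rule, within the class of schemes defined by a loss. More generally, the same criterion forces a constant-factor approximation of the Kemeny score if and only if $\alpha<2/3$. For the stronger Extended Condorcet criterion, the corresponding transition lies between $2/3$ and $1/\sqrt2$.
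\end{abstract}

\section{Introduction}

An election consists of a set $C$ of $n\geq2$ candidates and a voting profile $V$, which is a nonempty finite multiset of strict rankings of $C$. We write $x>y$ when $x$ is ranked before $y$. For a ranking $\pi$, let $\pi(x)\in\{1,\dots,n\}$ be the position of $x$ and let $\pi[i]$ be the set of the first $i$ candidates. The Kendall-tau distance $d(\pi,\sigma)$ is the number of pairs ordered differently by $\pi$ and $\sigma$. The Kemeny rule \cite{kemeny} selects the rankings which minimize the \emph{Kemeny score}
\[
K(\pi)=\frac1{|V|}\sum_{v\in V}d(v,\pi).
\]
We denote the minimum by $K^*$.

The Kendall-tau distance gives the same importance to the top and to the bottom of a ranking, and many replacements have been proposed for this reason \cite{aveni,baldiga,farnoud,setwise,kumar}. They typically lose the Condorcet properties of the Kemeny rule. Phung and Hamel \cite{PH} showed, for the $3$-wise scheme of Gilbert, Portoleau and Spanjaard \cite{setwise}, that some of these properties return when majorities are replaced by supermajorities. They proved a $3/4$-Condorcet criterion and, under a condition on the sizes of the two parts, a $3/4$-Extended Condorcet criterion. They also showed that no threshold below $2/3$ works for all $n$ \cite[Theorems 8, 15 and 25]{PH}.

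These results raise a question about all such distances at once. How far from the Kemeny rule can a scheme be if it satisfies a Condorcet criterion with threshold $\alpha$? We show that the answer changes abruptly at $\alpha=2/3$.

\subsection{Additive voting schemes}

A \emph{loss} is any real function $\ell(v,\pi)$ of two rankings of $C$. It is \emph{neutral} if it is unchanged when the candidates are renamed in both rankings. No symmetry, monotonicity or triangle inequality is required. The associated \emph{additive scheme} selects the \emph{$\ell$-medians}, that is, the rankings which minimize
\[
L(\pi)=\frac1{|V|}\sum_{v\in V}\ell(v,\pi).
\]
These schemes are the simple ranking scoring functions of Conitzer, Rognlie and Xia \cite{CRX}. The neutral ones include the $k$-wise Kemeny schemes, the median rule of every neutral distance, and the maximum likelihood estimator of every neutral noise model with full support and independent, identically distributed votes.

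\begin{definition}
Let $1/2\leq\alpha<1$. We write $x>_\alpha y$ if $x>y$ in more than $\alpha|V|$ votes.
\begin{enumerate}
\item[(a)] A loss satisfies the \emph{$\alpha$-Condorcet ranking criterion} if, for every profile, a ranking $\pi$ is the unique $\ell$-median whenever $x>_\alpha y$ for all pairs with $x>y$ in $\pi$.
\item[(b)] It satisfies the \emph{$\alpha$-Extended Condorcet criterion} ($\alpha$-XCC) if, for every profile and every partition $C=I\cup J$ with $x>_\alpha y$ for all $x\in I$ and $y\in J$, all $\ell$-medians rank $I$ before $J$.
\end{enumerate}
\end{definition}

Criterion (b) is that of Truchon \cite{truchon} in the quantified form of \cite{PH}, here with strict inequalities. It implies (a), which concerns only the elections whose $\alpha$-majority relation is already a complete ranking. Both criteria become weaker as $\alpha$ grows.

Let $R(\alpha)\in[1,\infty]$ be the least factor such that $K(\pi)\leq R(\alpha)K^*$ for every $n$, every neutral loss satisfying the $\alpha$-Condorcet ranking criterion, every profile and every $\ell$-median $\pi$. Our main result is the following.

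\begin{theorem}\label{t:main}
The factor $R(\alpha)$ is finite if and only if $\alpha<2/3$. Moreover, $R(1/2+\varepsilon)=1+\Theta(\varepsilon)$ as $\varepsilon\to0$.
\end{theorem}

\subsection{The Young--Levenglick theorem revisited}

Young and Levenglick \cite{YL} proved that the Kemeny rule is the only neutral and consistent rule satisfying their Condorcet axiom. Consistency means that if two electorates select some rankings in common, then their union selects exactly those rankings. Aveni, Crippa and Principi \cite{aveni} studied the exact Condorcet principle for weighted top-difference distances. Supermajority versions of the principle have been studied for particular families, such as positional scoring rules \cite{baharad} and setwise schemes \cite{PH,PH2}. To our knowledge, no quantitative form of the characterization itself was known.

Theorem~\ref{t:main} provides one for additive schemes. Every additive scheme is consistent. The converse for neutral and continuous rules was conjectured in \cite{CRX}. We do not prove it, so additivity is a hypothesis throughout this paper.

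The difficulty is to obtain bounds independent of $n$. One cannot show that $\ell$ is close to a multiple of $d$, because this is false: under the $(1/2+\varepsilon)$-XCC, the cost of exchanging two neighbors can vary by a factor $n^{\Omega(\varepsilon)}$ along the ranking (Example~\ref{ex:power}). We prove instead that these costs have small mean oscillation on every interval. We then compare a median with a family of rankings in which only some of the candidates have been moved, and average the comparisons so that the unknown costs cancel.

\subsection{Summary}

Table~\ref{table} lists our results. Theorem~\ref{t:main} follows from Theorems~\ref{t:stable}, \ref{t:bounded} and \ref{t:sharp} and Example~\ref{ex:linear}. We have not tried to optimize the numerical constants.

\begin{table}[h!]
\centering
\caption{Worst ratio $K(\pi)/K^*$ over all $n$ and all neutral additive schemes}
\label{table}
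\medskip
\begin{tabular}{|c|c|c|}
\hline
\textbf{Threshold} & \textbf{Condorcet ranking criterion} & \textbf{XCC}\\ \hline
$\alpha=1/2+\varepsilon$, $\varepsilon\to0$ & \multicolumn{2}{c|}{$1+\Theta(\varepsilon)$, Theorem~\ref{t:stable} and Example~\ref{ex:linear}}\\ \hline
$\alpha<2/3$ & \multicolumn{2}{c|}{Bounded, Theorem~\ref{t:bounded}}\\ \hline
$2/3\leq\alpha\leq1/\sqrt2$ & Unbounded, Theorem~\ref{t:sharp} & Open\\ \hline
$\alpha>1/\sqrt2$ & Unbounded, Theorem~\ref{t:sharp} & Unbounded, Theorem~\ref{t:xcc}\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

The only external result used in the proofs is the Diaconis--Graham inequality \cite{DG}:
\begin{equation}\label{e:DG}
d(\pi,\sigma)\leq\sum_{x\in C}|\pi(x)-\sigma(x)|\leq2d(\pi,\sigma).
\end{equation}

A \emph{swap at level $i$}, where $1\leq i\leq n-1$, exchanges the candidates in positions $i$ and $i+1$. It goes \emph{against} a vote $v$ if it increases the distance $d$ to $v$. A swap that goes against a proportion $q$ of the votes changes $K$ by $2q-1$.

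\begin{lemma}\label{l:swap}
Let $\ell$ be a neutral loss satisfying the $\alpha$-Condorcet ranking criterion, and let
\[
\delta=\frac{2\alpha-1}{1-\alpha}.
\]
There are weights $c_1,\dots,c_{n-1}>0$ such that every swap at level $i$ against a vote $v$ changes $\ell(v,\cdot)$ by an amount in $[(1-\delta)c_i,(1+\delta)c_i]$.
\end{lemma}

\begin{proof}
Let the swap turn $\pi$ into $\pi'$ and put $c_i=\ell(\pi,\pi')-\ell(\pi,\pi)$. By neutrality, this number depends only on $i$. It is positive because $\pi$ is the unique median of the profile $\{\pi\}$. Let $g=\ell(v,\pi')-\ell(v,\pi)$ and fix a rational $0<t<1-\alpha$.

The profile made of $\pi'$ and $v$ in proportions $1-t$ and $t$ has the unique median $\pi'$. Hence $tg<(1-t)c_i$.

Now take $\pi,\pi',v$ in proportions $1-2t,t,t$. Only the copies of $\pi'$ disagree with $\pi$ on the swapped pair, and only the copies of $v$ can disagree with $\pi$ on any other pair. Thus $\pi$ is the unique median, and $(1-3t)c_i+tg>0$. Letting $t\to1-\alpha$ gives both bounds.
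\end{proof}

Averaging over the votes, we see that for every profile, the changes caused by a swap at level $i$ satisfy
\begin{equation}\label{e:swap}
|\Delta L-c_i\,\Delta K|\leq\delta c_i,\qquad|\Delta K|\leq1.
\end{equation}

Note that $\delta<1$ exactly when $\alpha<2/3$. This accounts for the barrier found in \cite{PH}. For the $3$-wise distance we have $c_1=n-1$, whereas a vote that puts the two swapped candidates last contributes only $1$. Hence $1-\delta\leq1/(n-1)$.

The next two lemmas will be used to construct examples.

\begin{lemma}\label{l:suff}
Suppose that every swap at level $i$ against a vote increases its loss by an amount in $[w_i,\Lambda w_i]$, where $w_i>0$ and $\Lambda\geq1$. Then $\ell$ satisfies the $\frac{\Lambda}{\Lambda+1}$-XCC.
\end{lemma}

\begin{proof}
If a ranking does not put $I$ before $J$, then some $y\in J$ immediately precedes some $x\in I$. Their swap goes against a proportion $q<1/(\Lambda+1)$ of the votes, so $\Delta L\leq w_i(\Lambda q-(1-q))<0$.
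\end{proof}

For a real function $B$ on the nonnegative integers, define the neutral loss
\[
\ell_B(v,\pi)=\sum_{x\in C}B(n-\pi(x))\,\bigl|\{y: x>y\text{ in }\pi,\ y>x\text{ in }v\}\bigr|.
\]
The value $B(0)$ plays no role.

\begin{lemma}\label{l:B}
A swap at level $n-h$ against $v$ changes $\ell_B(v,\cdot)$ by an amount lying between $B(h)$ and $hB(h)-(h-1)B(h-1)$.
\end{lemma}

\begin{proof}
Let the swap replace $x>y$ by $y>x$. Among the $h-1$ later candidates, suppose that $v$ prefers $N_x$ to $x$ and $N_y$ to $y$, so that $0\leq N_y-N_x\leq h-1$. Only the terms of $x$ and $y$ change. Their sum goes from $B(h)N_x+B(h-1)N_y$ to $B(h)(N_y+1)+B(h-1)N_x$. The difference is $B(h)+(N_y-N_x)(B(h)-B(h-1))$.
\end{proof}

\begin{example}\label{ex:power}
Let $B(h)=h^\gamma$ with $\gamma>0$. The increments of $\ell_B$ at level $n-h$ lie in $[h^\gamma,(1+\gamma)h^\gamma]$, so $\ell_B$ satisfies the $\frac{1+\gamma}{2+\gamma}$-XCC for every $n$. The threshold is below $1/2+\gamma/4$, yet $c_1/c_{n-1}=(n-1)^\gamma$. For $\gamma=1$, we obtain a scheme with the same weights $c_i=n-i$ as the $3$-wise distance which satisfies the $2/3$-XCC for all partitions.
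\end{example}

\section{Regularity of the swap weights}

In this section, $\ell$, $\delta$ and $c_i$ are as in Lemma~\ref{l:swap}. An \emph{interval} is a nonempty set of consecutive levels. For a set $E$ of levels, let
\[
c(E)=\sum_{i\in E}c_i,\qquad\bar c(E)=\frac{c(E)}{|E|}\quad(E\neq\varnothing),\qquad
\Gamma(E)=\sum_{\substack{i,j\in E\\ i<j}}(c_i-c_j).
\]
All our information on the weights comes from the next lemma. It is essential that $E$ need not be an interval.

\begin{lemma}\label{l:reverse}
For every subset $E$ of an interval $Q$, we have
\[
|\Gamma(E)|\leq\delta\,(|E|+1)\,\bigl(2c(Q)-c(E)\bigr).
\]
\end{lemma}

\begin{proof}
Let $E=\{e_1<\dots<e_p\}$ with $p\geq1$, and put $e_{p+1}=e_p+1$. Take any ranking and mark the candidates in positions $e_1,\dots,e_{p+1}$. Let $v$ be a vote that ranks the marked candidates in the same order and before all the others.

The operation $T_j$, for $1\leq j\leq p$, exchanges the candidates in positions $e_j$ and $e_{j+1}$ in three stages. We raise the second candidate to position $e_j+1$, swap at level $e_j$, and lower the first candidate to position $e_{j+1}$. Each level strictly between $e_j$ and $e_{j+1}$ is used twice, once in favor of $v$ and once against $v$. Therefore, if the middle swap goes against $v$, then $T_j$ changes $\ell(v,\cdot)$ by $c_{e_j}$, up to an error of at most $\delta r_j$, where
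\[
r_j=c_{e_j}+2\sum_{e_j<i<e_{j+1}}c_i.
\]

We can reverse the order of the marked candidates by performing, from left to right, either of the sequences
\[
(T_1\cdots T_p)(T_1\cdots T_{p-1})\cdots(T_1)\qquad\text{or}\qquad(T_p\cdots T_1)(T_p\cdots T_2)\cdots(T_p).
\]
In both, every middle swap goes against $v$. The first uses $T_j$ exactly $p+1-j$ times and the second uses it $j$ times. Since they lead to the same ranking,
\[
\Bigl|\sum_{j=1}^p(p+1-2j)c_{e_j}\Bigr|\leq\delta(p+1)\sum_{j=1}^pr_j.
\]
The sum on the left is $\Gamma(E)$, and $\sum_jr_j\leq2c(Q)-c(E)$.
\end{proof}

For small $\delta$, we deduce the inequality known in real analysis as the Gurov--Reshetnyak condition \cite{GR}. Part (b) below is the usual chaining argument for functions of bounded mean oscillation \cite{JN}.

\begin{lemma}\label{l:osc}
Let $Q$ be an interval.
\begin{enumerate}
\item[\rm(a)] We have $\sum_{i\in Q}|c_i-\bar c(Q)|\leq100\,\delta\,c(Q)$.
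\item[\rm(b)] If $\delta\leq1/400$ and $Q'\subset Q$ is an interval with $|Q|\leq2^j|Q'|$, where $j\geq0$ is an integer, then $|\ln(\bar c(Q')/\bar c(Q))|\leq400\,\delta j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\Gamma(E)=0$ when $|E|\leq1$, Lemma~\ref{l:reverse} gives $|\Gamma(E)|\leq3\delta|E|c(Q)$ for all $E\subset Q$. We may assume $|Q|\geq2$. Split $Q$ into consecutive intervals $Q_1,Q_2$ whose sizes differ by at most one. For $E\subset Q_1$,
\[
|Q_2|\sum_{i\in E}\bigl(c_i-\bar c(Q_2)\bigr)=\Gamma(E\cup Q_2)-\Gamma(E)-\Gamma(Q_2),
\]
and the right side has absolute value at most $6\delta(|E|+|Q_2|)c(Q)$. Apply this to $E=\{i\in Q_1:c_i\geq\bar c(Q_2)\}$ and to $Q_1\setminus E$. As $|Q_1|\leq2|Q_2|$, we obtain
\[
\sum_{i\in Q_1}|c_i-\bar c(Q_2)|\leq24\,\delta\,c(Q).
\]
The same quantity bounds $|Q_1|\,|\bar c(Q_1)-\bar c(Q_2)|$. Since $\bar c(Q)$ lies between $\bar c(Q_1)$ and $\bar c(Q_2)$, it follows that $\sum_{i\in Q_1}|c_i-\bar c(Q)|\leq48\,\delta\,c(Q)$. The argument for $Q_2$ is symmetric.

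(b) If $|Q|\leq2|Q'|$, then (a) gives $|\bar c(Q')/\bar c(Q)-1|\leq200\delta\leq1/2$, so the logarithm is at most $400\delta$ in absolute value. In general, we pass from $Q'$ to $Q$ in $j$ steps, each of which at most doubles the interval.
\end{proof}

For arbitrary $\delta<1$, we still have a doubling property on long intervals.

\begin{lemma}\label{l:doubling}
Suppose $\delta<1$. Let $\eta=(1-\delta)/4$ and $D=\eta^{-(6/\eta+2)}$. If $Q'\subset Q$ are intervals with $|Q'|\geq1/\eta$ and $|Q|\leq4|Q'|$, then $c(Q)\leq D\,c(Q')$.
\end{lemma}

\begin{proof}
Let $P=\{a+1,\dots,a+p\}$ be any interval. Lemma~\ref{l:reverse}, with both sets equal to $P$, gives $\sum_{j=1}^pj\,c_{a+j}\geq2\eta p\,c(P)$. If $P'$ is obtained by deleting at most $\eta p$ levels from the start of $P$, then this sum is at most $\eta p\,c(P)+p\,c(P')$. Hence $c(P)\leq c(P')/\eta$. The same holds for deletions at the other end.

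Now enlarge $Q'$ to $Q$ by adding, at one end at a time, up to $\lfloor\eta|Q'|\rfloor\geq\eta|Q'|/2$ levels. At most $6/\eta+2$ steps are needed, and each multiplies the total weight by at most $1/\eta$.
\end{proof}

\section{A stable form of the Young--Levenglick theorem}

\subsection{Thresholds close to $1/2$}

\begin{theorem}\label{t:stable}
Let $\ell$ be a neutral loss satisfying the $(1/2+\varepsilon)$-Condorcet ranking criterion, and let $\tau=10^6\varepsilon$. For every profile, every $\ell$-median $\pi$ and every ranking $\sigma$, we have
\begin{equation}\label{e:stable}
K(\pi)\leq K(\sigma)+\tau\,d(\pi,\sigma).
\end{equation}
In particular, if $\tau<1$ then $K(\pi)\leq\frac{1+\tau}{1-\tau}K^*$.
\end{theorem}

Inequality \eqref{e:stable} is stronger than a bound on the score. It shows that $\pi$ becomes an exact Kemeny median once $\lceil\tau|V|\rceil$ copies of $\pi$ are added to the profile. Conversely, taking $\sigma$ one swap away from $\pi$ shows that \eqref{e:stable} implies the $(1/2+\tau/2)$-XCC. Thus the excess of the best threshold over $1/2$ and the least valid $\tau$ determine each other up to absolute constants.

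\begin{proof}
The last assertion follows from \eqref{e:stable} and $d(\pi,\sigma)\leq K(\pi)+K(\sigma)$. If $\tau\geq1$, then \eqref{e:stable} follows from the triangle inequality. We may therefore assume $\varepsilon<10^{-6}$, so that $\delta\leq5\varepsilon\leq1/400$.

\medskip\noindent\textbf{Step 1: intermediate rankings.}
Let $d_a=|\pi(a)-\sigma(a)|$ and $Y=\{a\in C:d_a\geq1\}$. List $Y$ by nondecreasing $d_a$, and let $Y_a$ be the set of elements listed before $a$.

Give each candidate $a$ the \emph{initial key} $\pi(a)$, and give each $a\in Y$ also the \emph{final key} $\sigma(a)+1/2$. All these keys are distinct. For $X\subset Y$, let $\rho_X$ rank the candidates by increasing key, using final keys on $X$ and initial keys elsewhere. Then $\rho_\varnothing=\pi$ and $\rho_Y=\sigma$. For $a\in Y$ and $X\subset Y_a$, put
\[
\Delta_a(X)=K(\rho_{X\cup\{a\}})-K(\rho_X).
\]
By telescoping,
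\begin{equation}\label{e:tele}
\sum_{a\in Y}\Delta_a(Y_a)=K(\sigma)-K(\pi).
\end{equation}

\medskip\noindent\textbf{Step 2: moving one candidate.}
Let $Q_a$ be the interval of levels $i$ with $|i-\pi(a)|\leq3d_a$, and let $\gamma_a=\bar c(Q_a)$. We have $d_a\leq|Q_a|\leq7d_a$.

Fix $X\subset Y_a$. In both $\rho_X$ and $\rho_{X\cup\{a\}}$, every key is within $d_a+1/2$ of its initial value. A candidate $b$ with $|\pi(b)-\pi(a)|>2d_a+1$ is therefore on the same side of $a$ as in $\pi$. So in both rankings, the position of $a$ is within $2d_a+1\leq3d_a$ of $\pi(a)$.

It follows that moving $a$ from one position to the other uses only levels in $Q_a$, each at most once. By \eqref{e:swap}, a swap at level $i$ satisfies $|\Delta L-\gamma_a\Delta K|\leq|c_i-\gamma_a|+\delta c_i$. Lemma~\ref{l:osc}(a) now gives
\begin{equation}\label{e:one}
L(\rho_{X\cup\{a\}})-L(\rho_X)\leq\gamma_a\bigl(\Delta_a(X)+707\,\delta d_a\bigr).
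\end{equation}

Let $U_a$ be the open real interval between the two keys of $a$. The candidate $a$ passes exactly those $b$ whose current key lies in $U_a$. Each such $b$ contributes to $\Delta_a(X)$ a number in $[-1,1]$ that does not depend on $X$. Let $Z_a$ be the set of $b\in Y_a$ having exactly one of their two keys in $U_a$. Then
\begin{equation}\label{e:boundary}
\Delta_a(X)\leq\Delta_a(Y_a)+|Z_a\setminus X|.
\end{equation}

\medskip\noindent\textbf{Step 3: removing the weights.}
For $t>0$, let $X_t=\{a\in Y:t<1/\gamma_a\}$. Starting from $\pi$, move the elements of $X_t$ in the order of the list. Since $\pi$ is an $\ell$-median, \eqref{e:one} and \eqref{e:boundary} yield
\[
0\leq L(\rho_{X_t})-L(\pi)\leq\sum_{a\in X_t}\gamma_a\bigl(\Delta_a(Y_a)+707\,\delta d_a+|Z_a\setminus X_t|\bigr).
\]
We integrate over $t>0$. The set of $t$ with $a\in X_t$ has length $1/\gamma_a$. The set of $t$ with $a\in X_t$ and $b\notin X_t$ has length $\max(0,1/\gamma_a-1/\gamma_b)$. Using \eqref{e:tele} and $\max(0,1-u)\leq|\ln u|$, we get
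\begin{equation}\label{e:integrated}
K(\pi)-K(\sigma)\leq\sum_{a\in Y}\Bigl(707\,\delta d_a+\sum_{b\in Z_a}\Bigl|\ln\frac{\gamma_a}{\gamma_b}\Bigr|\Bigr).
\end{equation}

\medskip\noindent\textbf{Step 4: the error term.}
Let $b\in Z_a$. An endpoint of $U_a$ lies between the two keys of $b$, so $\pi(b)$ is within $d_b+1/2$ of that endpoint. This has two consequences.

First, for every real $r>0$, at most $8r$ elements $b\in Z_a$ satisfy $d_b\leq r$. Indeed, there are none if $r<1$, and at most $2(2r+2)$ otherwise.

Second, $|\pi(b)-\pi(a)|\leq d_a+d_b+1\leq3d_a$. Hence both $Q_a$ and $Q_b$ lie in the interval $Q^*$ of levels within $6d_a$ of $\pi(a)$, and $|Q^*|\leq13d_a$. Let $j\geq0$ be the integer with $2^{-j-1}d_a<d_b\leq2^{-j}d_a$. Then $|Q^*|\leq2^4|Q_a|$ and $|Q^*|\leq2^{j+5}|Q_b|$, so Lemma~\ref{l:osc}(b) gives $|\ln(\gamma_a/\gamma_b)|\leq400\,\delta(j+9)$.

Combining the two facts,
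\[
\sum_{b\in Z_a}\Bigl|\ln\frac{\gamma_a}{\gamma_b}\Bigr|\leq\sum_{j\geq0}8\cdot2^{-j}d_a\cdot400\,\delta(j+9)=64000\,\delta d_a.
\]
By \eqref{e:integrated} and \eqref{e:DG}, we conclude that
\[
K(\pi)-K(\sigma)\leq65000\,\delta\sum_{a\in Y}d_a\leq650000\,\varepsilon\,d(\pi,\sigma).\qedhere
\]
\end{proof}

\subsection{Optimality}

The dependence on $\varepsilon$ cannot be better than linear, even under the XCC.

\begin{example}\label{ex:linear}
Let $n\geq3$, $\alpha=1/2+\varepsilon$ and $\Lambda=\alpha/(1-\alpha)$. Put $\ell(v,v)=0$ and $\ell(v,\pi)=1+\Lambda(d(v,\pi)-1)$ for $\pi\neq v$. This loss satisfies the $\alpha$-XCC by Lemma~\ref{l:suff}.

Take two votes at distance $2$ in proportions $\beta$ and $1-\beta$, where $\beta\in[1/2,\alpha]$ is rational. Every ranking has $L\geq1$, since $(1-\beta)(1+\Lambda)\geq1$. A ranking at distance $1$ from both votes is therefore an $\ell$-median. Its Kemeny score is $1$, whereas $K^*\leq2(1-\beta)$. Letting $\beta\to\alpha$ gives $R(1/2+\varepsilon)\geq1/(1-2\varepsilon)$.
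\end{example}

\begin{remark}
Neutrality cannot be dropped. On $C=\{1,\dots,n\}$, count disagreements with a very large weight on the pairs $\{i,i+1\}$ and with weight $1$ on the other pairs. This loss satisfies the $1/2$-XCC. For $j=0,1,2$, form a vote by cutting $1>\dots>n$ after each index congruent to $j$ modulo $3$ and listing the blocks in reverse order. Each comparison $i>i+1$ holds in two votes, so $1>\dots>n$ is the unique median. Its Kemeny score is at least $\binom n2-n$, while that of the reverse ranking is at most $n$.
\end{remark}

\section{The $2/3$ threshold}

\subsection{Thresholds below $2/3$}

For $\alpha<2/3$, we control every initial segment of a median, and the bound on the Kemeny score follows. The symbol $\triangle$ denotes the symmetric difference.

\begin{theorem}\label{t:bounded}
For every $\alpha\in[1/2,2/3)$ there is a constant $M$, depending only on $\alpha$, with the following property. Let $\ell$ be a neutral loss satisfying the $\alpha$-Condorcet ranking criterion, and let $\pi$ be an $\ell$-median of a profile $V$. Then for every set $I$ of $i\geq1$ candidates,
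\begin{equation}\label{e:prefix}
|\pi[i]\,\triangle\,I|\leq\frac{M}{|V|}\sum_{v\in V}|v[i]\,\triangle\,I|.
\end{equation}
Consequently, $K(\pi)\leq(1+2M)K^*$.
\end{theorem}

\begin{proof}
We have $\delta<1$. Take $\eta$ and $D$ from Lemma~\ref{l:doubling}, and put $\kappa=D/(2\eta)$ and $M=9\kappa$. By \eqref{e:swap}, a swap at level $j$ that goes against a proportion $q$ of the votes satisfies
\begin{equation}\label{e:q}
\Delta L\leq c_j(2q-1+\delta)=2c_j(q-2\eta).
\end{equation}

Let $J=C\setminus I$. For a candidate $z$, let $e(z)$ be the proportion of votes $v$ with $z\in v[i]\,\triangle\,I$. Write $e(P)=\sum_{z\in P}e(z)$ and $r=e(C)$, so that the right side of \eqref{e:prefix} is $Mr$. If $v$ ranks $y\in J$ before $x\in I$, then $x$ or $y$ belongs to $v[i]\,\triangle\,I$. Hence a swap that puts $x$ before $y$ has
\begin{equation}\label{e:exy}
q\leq e(x)+e(y).
\end{equation}

If $r<2\eta$, every such swap decreases $L$, and so $\pi[i]=I$. Assume now that $r\geq2\eta$, and let $m=\lceil2\kappa r\rceil$. Then $2/\eta\leq m\leq3\kappa r$. If $m\geq n$, then \eqref{e:prefix} is clear, so we also assume $m<n$.

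\medskip\noindent\textbf{Claim.} Let $P'$ and $P$ be blocks of consecutive candidates of $\pi$, with $P'$ immediately before $P$ and $|P'|\leq|P|=m$. If $|P\cap I|\geq m/2$, then $|P'\cap J|\leq\kappa\,e(P'\cup P)$.

\medskip
Let $Q$ be the interval of levels inside $P'\cup P$, so that $|Q|<2m$. Within $P'\cup P$, repeatedly swap a member of $J$ with a member of $I$ that immediately follows it, until no such pair remains. Since $\pi$ is a median, \eqref{e:q} gives $2\eta\sum c_j\leq\sum c_jq$, where both sums run over the swaps performed.

Each candidate moves in one direction only and thus uses each level at most once. By \eqref{e:exy}, we have $\sum c_jq\leq e(P'\cup P)\,c(Q)$.

On the other hand, each $y\in P'\cap J$ passes at least $m/2$ candidates. The levels it uses form an interval of length at least $\max(1/\eta,|Q|/4)$, whose weight is at least $c(Q)/D$ by Lemma~\ref{l:doubling}. Each swap involves only one member of $J$, so $\sum c_j\geq|P'\cap J|\,c(Q)/D$. The claim follows.

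\medskip
Choose a block $P_0$ of $m$ consecutive candidates containing position $i$.

\textbf{Case 1:} $|P_0\cap I|\geq m/2$. Going from $P_0$ towards the top of $\pi$, divide the preceding candidates into blocks $P_1,P_2,\dots$ of size $m$, the last of which may be shorter. By induction on $j$, the claim gives
\[
|P_j\cap J|\leq\kappa\,e(P_j\cup P_{j-1})\leq\kappa r\leq m/2.
\]
Summing the first inequality over $j$, we find that at most $2\kappa r\leq m$ members of $J$ precede $P_0$. Therefore $|\pi[i]\,\triangle\,I|=2|\pi[i]\cap J|\leq3m\leq Mr$.

\textbf{Case 2:} $|P_0\cap J|\geq m/2$. The claim and its proof remain valid when $I$ and $J$ are exchanged and $P'$ comes after $P$. Going towards the bottom, we get in the same way $|\pi[i]\,\triangle\,I|=2|I\setminus\pi[i]|\leq3m\leq Mr$.

\medskip
This proves \eqref{e:prefix}. Finally, let $\sigma$ be a Kemeny median. For every ranking $\rho$, we have $\sum_i|\rho[i]\,\triangle\,\sigma[i]|=\sum_x|\rho(x)-\sigma(x)|$. Summing \eqref{e:prefix} over $I=\sigma[i]$ and using \eqref{e:DG}, we obtain $d(\pi,\sigma)\leq2MK^*$. Hence $K(\pi)\leq K^*+d(\pi,\sigma)\leq(1+2M)K^*$.
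\end{proof}

\subsection{Optimality}

At $\alpha=2/3$, Lemma~\ref{l:swap} allows a vote to have no influence on a swap. We use a Condorcet cycle near the top to remove the influence of all votes but one near the bottom.

For an integer $s\geq1$, let $\chi(h)=\max(0,\min(1,2s/h-1))$ for $h\geq1$, and let $\chi(0)=1$. Then $h\chi(h)=\max(0,\min(h,2s-h))$. The loss $W_s=\ell_\chi$ has the following properties, the second of which comes from Lemma~\ref{l:B}.
\begin{enumerate}
\item[(W1)] We have $0\leq W_s\leq\sum_hh\chi(h)=s^2$ and $W_s\leq d$.
\item[(W2)] A swap at level $n-h$ against $v$ changes $W_s(v,\cdot)$ by an amount in $[-1,1]$. This amount is $1$ if $h\leq s$, and $0$ if $h>2s$.
\end{enumerate}

\begin{theorem}\label{t:sharp}
For every sufficiently large $n$, there are a neutral loss satisfying the $2/3$-Condorcet ranking criterion and a profile with $K^*>0$ whose unique median $\pi$ satisfies $K(\pi)\geq\frac1{10}n^{1/4}K^*$.
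\end{theorem}

\begin{proof}
Let $s=\lfloor n^{1/4}/2\rfloor$, $m=2s+2$ and $B(h)=\min(\max(h,2s),n/2)$. By Lemma~\ref{l:B}, a swap at level $n-h$ against a vote increases $\ell_B$ by an amount in $[B(h),2B(h)]$. This amount is exactly $2s$ if $h\leq2s$, and exactly $n/2$ at the first $m$ levels.

Say that $v$ is \emph{muted} by $\pi$ if $v$ prefers the $m$-th candidate of $\pi$ to the first one. Define the neutral loss
\[
\ell(v,\pi)=\begin{cases}\ell_B(v,\pi)-2s\,W_s(v,\pi)&\text{if $v$ is muted by $\pi$,}\\ \ell_B(v,\pi)&\text{otherwise.}\end{cases}
\]
Let $L_B$ be the average of $\ell_B$ over the votes. By (W1), we have $0\leq L_B-L\leq2s^3$. Thus no ranking can improve on the value of $L_B$ at an $\ell$-median by more than $2s^3$. Note also that $n\geq16s^4$.

\medskip\noindent\textbf{Step 1: the criterion.}
Suppose that every pair of $\sigma$ is supported by more than $2/3$ of the votes, and let $\pi$ be an $\ell$-median. If $\pi$ disagreed with $\sigma$ on an adjacent pair at one of the first $m$ levels, then swapping this pair would decrease $L_B$ by more than $n/6>2s^3$. So the first $m$ candidates of $\pi$ are in the order of $\sigma$, and the proportion $\theta$ of muted votes is less than $1/3$.

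Suppose that $\pi$ disagrees with $\sigma$ on the adjacent pair at a level $n-h>m$. Its swap goes against a proportion $q<1/3$ of the votes and does not change which votes are muted. If $h>2s$, then $\Delta L\leq B(h)(3q-1)<0$. If $h\leq2s$, then (W2) gives $\Delta L\leq2s(2q-1+\theta)<0$. Both are impossible, so $\pi=\sigma$.

\medskip\noindent\textbf{Step 2: the profile.}
Divide $C$ into two candidates $x,y$ and ordered blocks $U,Y,Z$ with $|U|=2s$ and $|Z|=s$. Let $\overline Z$ be the reverse of $Z$, and consider the profile
\begin{align*}
r_1&:\ y>x>U>Y>Z&&(s\text{ votes}),\\
r_2&:\ U>y>x>Y>Z&&(s\text{ votes}),\\
r_3&:\ x>U>y>Y>\overline Z&&(1\text{ vote}).
\end{align*}
Let $\pi$ be an $\ell$-median and $X=U\cup\{x,y\}$. If $\pi[m]\neq X$, take the first member of $X$ that is preceded by a non-member, and raise it past all the non-members before it. Every vote favors these swaps, and the last one is at one of the first $m$ levels. Then $L_B$ decreases by at least $n/2>2s^3$. Hence $\pi[m]=X$.

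For $u\in U$, the majorities $x>u$ and $u>y$ have a margin of one vote, while $y>x$ has a margin of $2s-1$. The order $x>U>y$ violates majorities of total margin $2s-1$. Any other order of $X$ with $x>y$ violates an additional majority. Any order with $y>x$ violates at least one majority for each of the $2s$ elements of $U$. Replacing any other order of $X$ by $x>U>y$ therefore decreases $L_B$ by at least $\frac{n}{2(2s+1)}>2s^3$. So $\pi$ begins with $x>U>y$, and every vote except $r_3$ is muted.

At levels greater than $m$, a swap in favor of a muted vote never increases its loss, by (W2). A swap in favor of $r_3$ strictly decreases its loss. Hence $\pi$ has no adjacent pair there that all votes oppose, and so $\pi$ continues with $Y$. By (W2) again, the losses of the muted votes do not depend on the order of the last $s$ candidates. We conclude that $\pi=r_3$.

Comparing with the ranking $x>U>y>Y>Z$, we find
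\[
\frac{K(\pi)}{K^*}\geq\frac{2s\binom s2}{2s(2s+1)+\binom s2}=\frac{2s(s-1)}{9s+3}=\Bigl(\frac19-o(1)\Bigr)n^{1/4}.\qedhere
\]
\end{proof}

\section{The Extended Condorcet criterion}

Theorems~\ref{t:stable} and~\ref{t:bounded} apply in particular under the XCC. One might hope that this stronger criterion gives a constant factor for every $\alpha<1$. It does not, even at the threshold $3/4$ considered in \cite{PH}.

\begin{theorem}\label{t:xcc}
Let $1/\sqrt2<\alpha<1$. For every sufficiently large $n$, there are a neutral loss satisfying the $\alpha$-XCC and a profile with $K^*>0$ all of whose medians $\pi$ satisfy $K(\pi)\geq n^{1/20}K^*$.
\end{theorem}

Here we modify the loss of the votes that rank the winner last. When the criterion applies, there are few such votes.

\begin{proof}
Choose $\Lambda$ with $1+\sqrt2<\Lambda<\alpha/(1-\alpha)$. Put $\mu=\Lambda-1$ and
\[
\beta=\alpha-\Lambda(1-\alpha)=2\alpha-1-\mu(1-\alpha)>0.
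\]
Since $1/\mu<1/\sqrt2<\Lambda/(\Lambda+1)$, we can fix a rational $\theta$ with $1/\mu<\theta<\Lambda/(\Lambda+1)$. All asymptotic estimates below are for $n\to\infty$ and are uniform in the levels and the rankings.

\medskip\noindent\textbf{Step 1: an auxiliary loss.}
Let $s=\lfloor n^{0.53}\rfloor$ and
\begin{gather*}
A(j)=\min(j+n^{0.01},n/3)^{-1/2},\qquad B(j)=\min(j+n^{0.54},n/3)^{4/3},\\
w_i=\lambda_iA(i)B(n-i),\qquad\lambda_i=\min\bigl(1,\max(1/2,\,3i/(2n))\bigr),\qquad w=w_{n-1}.
\end{gather*}
Then $w_{i+1}=(1+o(1))w_i$ for all $i$, and $w_i=(1+o(1))w$ for $i\geq n-2s-1$. Also $s^2w=O(n^{1.28})=o(w_1)$, since $w_1$ has order $n^{4/3-0.005}$. Call a level $i$ \emph{low} if $i\geq n-2s$. Let $\Lambda_j=1$ for $j\geq n-2s-1$, and $\Lambda_j=\Lambda$ otherwise.

Given a vote $v$, let $t$ be its first candidate and $u$ its last, and call the other candidates \emph{inner}. Given $\pi$, let $a_z$ and $b_z$ be the numbers of inner candidates before and after $z$. Let $p$ be the position of $t$ once $u$ is deleted from $\pi$. Define
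\[
\ell_0(v,\pi)=\sum_{(z,z')}A(a_{z'})B(b_z)+\sum_{j=1}^{p-1}\Lambda_jw_j+\sum_{j=\pi(u)}^{n-1}w_j,
\]
where the first sum runs over the inner pairs with $z>z'$ in $\pi$ and $z'>z$ in $v$. We claim that the increment $g$ of $\ell_0$ under a swap at level $i$ against $v$ satisfies
\begin{equation}\label{e:g}
1-o(1)\leq g/w_i\leq\Lambda+o(1),\qquad\text{and }\ g=(1+o(1))w\ \text{ if $i$ is low.}
\end{equation}

If the swap involves $u$, then $g=w_i$. If it involves $t$ and an inner candidate, then $g$ is $\Lambda_iw_i$ or $\Lambda_{i-1}w_{i-1}$. In both cases \eqref{e:g} holds.

Otherwise, suppose that $a$ inner candidates precede the swapped pair and $b$ follow it. As in Lemma~\ref{l:B},
\[
g=G+\sum_{z'}A(a_{z'})\bigl(B(b+1)-B(b)\bigr)-\sum_zB(b_z)\bigl(A(a)-A(a+1)\bigr),
\]
where $G=A(a+1)B(b+1)=(1+o(1))w_i/\lambda_i$. The two sums run, respectively, over the later and the earlier inner candidates that $v$ ranks between the swapped ones.

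If the first sum is nonzero, then $b+n^{0.54}<n/3$. In this case $\lambda_i=1$, all the values of $A$ that appear are equal, and this sum is at most $\frac43G\,b/(b+n^{0.54})$. At a low level, this bound is $o(G)$.

If the second sum is nonzero, then $a+n^{0.01}<n/3$. In this case $\lambda_i=1/2$, all the values of $B$ that appear are equal, and this sum is at most $G/2$.

Since $1/2\leq\lambda_i\leq1$ and $7/3<\Lambda$, this proves \eqref{e:g}. We now define the neutral loss
\[
\ell(v,\pi)=\begin{cases}\ell_0(v,\pi)-\mu w\,W_s(v,\pi)&\text{if $v$ ranks the winner of $\pi$ last,}\\ \ell_0(v,\pi)&\text{otherwise.}\end{cases}
\]
Let $L_0$ be the average of $\ell_0$ over the votes. By (W1),
\begin{equation}\label{e:bonus}
0\leq L_0(\pi)-L(\pi)\leq\mu w\min\bigl(s^2,K(\pi)\bigr).
\end{equation}

\medskip\noindent\textbf{Step 2: the criterion.}
Let $C=I\cup J$ be a partition as in the $\alpha$-XCC, and suppose that $\pi$ does not rank $I$ before $J$. By \eqref{e:g}, a swap at level $i$ that puts a member of $I$ before a member of $J$ decreases $L_0$ by at least $(\beta-o(1))w_i$.

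If the winner of $\pi$ is in $J$, raise the first member of $I$ to the top. Then $L_0$ decreases by at least $(\beta-o(1))w_1$. By \eqref{e:bonus} and $s^2w=o(w_1)$, the value of $L$ decreases too.

If the winner is in $I$, then the proportion of votes ranking it last is less than $1-\alpha$. Swap a member of $J$ with a member of $I$ that immediately follows it. The winner does not change. If the level is not low, then $\Delta L=\Delta L_0<0$ by (W2). If it is low, then \eqref{e:g} and (W2) give
\[
\Delta L\leq-\bigl(2\alpha-1-\mu(1-\alpha)-o(1)\bigr)w<0.
\]
In all cases $\pi$ is not an $\ell$-median, so the $\alpha$-XCC holds.

\medskip\noindent\textbf{Step 3: the profile.}
Let $Z$ be an ordering of $C\setminus\{x\}$ with last element $y$. Take the votes $\sigma:x>Z$ and $\sigma':Z>x$ in proportions $1-\theta$ and $\theta$. Then $0<K^*\leq n$. We first show that every ranking $\rho$ satisfies
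\begin{equation}\label{e:base}
L_0(\rho)\geq L_0(\sigma)-O(sw).
\end{equation}
To do so, we transform $\rho$ into $\sigma$ in three stages.
\begin{enumerate}
\item[(i)] Lower $y$ to the last position. All votes favor these swaps, except for a possible swap with $x$, which adds $(2\theta-1)w_i$ to $L_0$. By \eqref{e:g}, a neighboring swap compensates for it. If there is no neighboring swap, then $i=n-1$ and the increase is at most $w$.
\item[(ii)] Raise $x$ to the top. A swap at level $i$ changes $L_0$ by $(\theta-(1-\theta)\Lambda_i)w_i$. This is negative except at the last $2s+1$ levels, where it is $O(w)$.
\item[(iii)] Sort the remaining candidates by swaps that all votes favor. Each of them decreases $L_0$.
\end{enumerate}
This proves \eqref{e:base}.

Let $\sigma^*$ be obtained by reversing the last $s$ candidates of $\sigma$. By \eqref{e:g}, we have $L_0(\sigma^*)=L_0(\sigma)+(1+o(1))w\binom s2$. The vote $\sigma'$ ranks the winner of $\sigma^*$ last, and $W_s(\sigma',\sigma^*)\geq\binom s2$. Hence every $\ell$-median $\pi$ satisfies
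\[
L(\pi)\leq L(\sigma^*)\leq L_0(\sigma)-\bigl(\mu\theta-1-o(1)\bigr)w\binom s2.
\]
Together with \eqref{e:bonus} and \eqref{e:base}, this gives
\[
\mu w\,K(\pi)\geq L_0(\pi)-L(\pi)\geq\bigl(\mu\theta-1-o(1)\bigr)w\binom s2.
\]
As $\mu\theta>1$, we obtain $K(\pi)/K^*=\Omega(s^2/n)=\Omega(n^{0.06})$, which exceeds $n^{1/20}$ for large $n$.
\end{proof}

For the Extended Condorcet criterion, Theorems~\ref{t:bounded} and~\ref{t:xcc} leave a gap that we have not closed.

\begin{question}
For which $\alpha\in[2/3,1/\sqrt2]$ does the $\alpha$-XCC force the medians of every neutral loss to approximate the optimal Kemeny score within a factor independent of $n$?
\end{question}

\end{document}
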